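# The Optimal Rate for Quasi-Monte Carlo Gibbs Sampling under Dobrushin's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs sampler estimates marginals with error of order $T^{-1/2}$ after $T$ sweeps. Markov chain quasi-Monte Carlo tries to do better by replacing the sampler's independent random numbers with a more evenly distributed stream. It has been open what rate this can achieve on large graphical models. We answer the question for binary models that satisfy Dobrushin's condition, with no restriction on dimension or degree. One explicit stream achieves mean absolute error $O(1/\sqrt{T\log T})$ on all of them. This is optimal among streams that pass a weak two-dimensional equidistribution test. Moreover, no algorithm that evaluates the same number of conditional probabilities can improve the exponent of $T$.

## 1 Introduction

Marginal probabilities in a graphical model are often computed by Gibbs sampling. The sampler (Algorithm 1) visits the variables in turn and redraws each from its conditional distribution. Each update consumes one number in $[0,1)$, and we call the array of these numbers the *driver*.

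> **Algorithm 1: Gibbs sampling with a driver**
>
> **Require:** a distribution $\mu$ on $\{0,1\}^n$, an initial state $x$, and a driver $(U_{i,t})$.
>
> For each sweep $t=1,\dots,T$:
> 1. For $i=1,\dots,n$, set $x_i\leftarrow\mathbf 1\{U_{i,t}<\mu(X_i=1\mid x_{-i})\}$.
> 2. Record $X^{(t)}=x$.
>
> Estimate $\mu(f)$ by $\bar f_T=\frac1T\sum_{t=1}^T f(X^{(t)})$.

With independent numbers, the error has order $T^{-1/2}$ even for a single fair coin. *Markov chain quasi-Monte Carlo* (MCQMC) keeps the sampler and changes the driver, and in experiments it often converges faster [1]. Its convergence rate is a long-standing question. Dick, Rudolf and Zhu [2] observe that the earlier faster rates apply only where direct simulation is possible in principle. Du and He [3] report that no theory explains the gains seen for Gibbs samplers.

There are two challenges. The first is to gain anything at all in high dimension. Each output is a discontinuous function of arbitrarily many random numbers, and the driver does not know which of them matter. The second is to show that a better driver could not gain more.

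Our starting point is an idea from the analysis of asynchronous Gibbs sampling by De Sa, Olukotun and Ré [4]. They restrict attention to events on a few variables, couple two samplers, and track the probability of disagreement at each single variable. The model's *total influence* $\alpha$ closes this recursion without any dependence on dimension, even when some updates are perturbed. We use the same kind of recursion to study the Fourier spectrum of the sampler's output as a function of its random numbers. This leads to the following results.

- If $\alpha<1$, the spectrum has bounded entropy, whatever the dimension and the degree.
- Consequently, a driver generated by a three-term recurrence achieves error $O(1/\sqrt{T\log T})$ on every such model.
- A matching lower bound holds for all drivers whose nearby numbers are not unusually often close together.
- Lower bounds that are weaker only by logarithmic factors hold for all drivers, and for all algorithms that evaluate as many conditionals as Algorithm 1.

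## 2 Related Work

Owen and Tribble [1] proved consistency of MCQMC on finite state spaces, and Chen, Dick and Owen [5] treated continuous spaces. Chen [6] obtained rates near $1/T$ for strongly contracting updates under further regularity conditions, and Liu [7] applied this approach to Langevin sampling. Dick, Rudolf and Zhu [2] showed that for a given uniformly ergodic chain there exists a driver with error $O(\sqrt{\log T/T})$. They obtained faster rates under an additional "anywhere-to-anywhere" assumption. To our knowledge, the best published rate that is uniform over Dobrushin's class is the rate $T^{-1/2}$ of independent numbers; see [8] for concentration bounds.

Other work changes the algorithm. Herded Gibbs sampling [9] has error $O(1/T)$, with model-dependent constants, for independent variables and for complete graphs. Recent subquadratic counting algorithms also improve on Monte Carlo estimation of marginals, for spin systems of bounded degree [10, 11, 12]. Our lower bound shows that no such polynomial gain can follow from Dobrushin's condition alone when the model is accessed through its conditionals.

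Our entropy bound is an inequality of the type conjectured for Boolean functions by Friedgut and Kalai [13]. We prove it directly for Gibbs samplers. Bounding spectral entropy by constructing a code follows Wan, Wright and Wu [14]. We also use bounding chains [15] and paths of disagreement [16]. The observation that a random quasi-Monte Carlo rule is typically much more accurate than its variance suggests appears in [17, 18]. Our lower bounds begin with Bakhvalov's method of random signs [19].

## 3 Modeling the Driver

A *model* is a strictly positive distribution $\mu$ on $\{0,1\}^n$. We write $p_i(x)=\mu(X_i=1\mid x_{-i})$. Logarithms are natural, and $T\ge3$ throughout.

**Definition 1 (Total Influence).** Let $a_{ij}$ be the largest value of $|p_i(x)-p_i(y)|$ over states $x,y$ that differ only at variable $j$. The *total influence* of $\mu$ is $\max_i\sum_j a_{ij}$. *Dobrushin's condition* requires it to be less than $1$.

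We call $f:\{0,1\}^n\to[0,1]$ *$\omega$-sparse* if it depends on at most $\omega\ge1$ variables. This includes indicators of the events in the sparse variation distance of [4].

**Definition 2 (Driver and Risk).** A *driver* is a random array $U\in[0,1)^{n\times T}$ whose law depends only on $n$ and $T$. For fixed $\alpha\in(0,1)$ and $\omega$, its *risk* is
$$\mathcal R_T(U)=\sup\ \mathbf E\,|\bar f_T-\mu(f)|.$$
The supremum is over all $n$, all models with total influence at most $\alpha$, all initial states, and all $\omega$-sparse $f$.

We use absolute error because mean squared error leaves no room for a better rate in high dimension.

**Statement 1.** *Let $\mu$ be uniform and $n\ge2T$. For every driver, some $2$-sparse $f$ has $\mathbf E(\bar f_T-\mu(f))^2\ge1/(8T)$.*

Bounds on absolute error still give high-probability estimates. The median of $O(\log(1/\delta))$ independent runs has error at most $4\mathcal R_T(U)$ with probability at least $1-\delta$.

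Our sharpest lower bound uses the following test.

**Definition 3 (Spread Driver).** For $K\ge1$, a driver is *$K$-spread* if, for every variable $i$ and every integer lag $1\le s\le\log T$,
$$\mathbf E\,\#\Big\{t\le T-s:\ |U_{i,t+s}-U_{i,t}|\le\frac1{\log T}\Big\}\le\frac{KT}{\log T}.$$

Independent numbers are $2$-spread. A driver is $8$-spread if its lagged pairs always have discrepancy at most $1/\log^2T$ over boxes, as one sees by covering the diagonal with boxes. Drivers for MCQMC are designed to have far smaller discrepancy than this.

## 4 The First Challenge: Beating Monte Carlo

### 4.1 Bounding the Error

Fix an integer $L\ge1$. The *lagged driver* uses independent uniform numbers for the first $4L$ sweeps, and afterwards sets
$$U_{i,t}=2U_{i,t-2L}-U_{i,t-4L}\pmod 1. \tag{1}$$
It stores $4nL$ numbers and needs a constant number of arithmetic operations per update.

**Theorem 1.** *Suppose that $\mu$ has total influence at most $\alpha<1$ and that $f$ is $\omega$-sparse. From any initial state, the lagged driver satisfies*
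$$\mathbf E\,|\bar f_T-\mu(f)|\le\frac{18\,\omega}{(1-\alpha)^{5/2}\sqrt{T\log T}}+2\omega\alpha^L+\frac{6L\log T}{T^{3/4}}.$$

With $L=\lceil\log^2T\rceil$, the last two terms are of lower order. The driver then needs no information about the model, not even $\alpha$.

### 4.2 Proof Outline

Recurrence (1) traces a random arithmetic progression on a torus. Such a progression integrates any one Fourier mode with error nearly $1/T$. It also integrates any square-integrable function with the same variance as independent points. It therefore suffices to show that few modes carry most of the spectrum.

Run $s$ sweeps from a fixed state using numbers $u\in[0,1)^{ns}$, and let $F(u)=f(X^{(s)})$. Write
$$\hat F(k)=\int F(u)\exp(-2\pi\mathrm i\,k\cdot u)\,du,\qquad k\in\mathbb Z^{ns}.$$
For $k\ne0$, let $t(k)$ be the last sweep in which $k$ has a nonzero entry.

**Lemma 1.** *Under the assumptions of Theorem 1, there is a probability distribution $Q$ on $\mathbb Z^{ns}$ such that*
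$$\sum_{k\ne0}(1+s-t(k))^2\,|\hat F(k)|^2\log\frac1{Q(k)}\le\frac{48\,\omega^2}{(1-\alpha)^5}.$$

Terms with $\hat F(k)=0$ are read as zero. The lemma says that $M$ modes carry all but $O(1/\log M)$ of the spectrum.

The difficulty is to describe which updates appear in a typical frequency $k$. Naming one of $\Delta$ neighbors costs $\log\Delta$, and we have no bound on $\Delta$. However, a neighbor with influence $a$ changes an update only when the update's number falls in an interval of length at most $a$. Short intervals create high frequencies. So the frequencies at later updates predict which earlier updates appear. Lemma 4 makes this precise by coupling four samplers.

## 5 The Second Challenge: Lower Bounds

### 5.1 Lookup Table Example

Let
$$d=\lceil30\log T\rceil,\qquad n=d+1,\qquad w=\frac{\alpha}{24n}.$$
Choose $\theta\in[1/3,2/3]^n$ and a table $\xi:\{0,1\}^d\to\{-1,1\}$. Under $\mu$, the first $d$ variables are independent with means $\theta_1,\dots,\theta_d$, and
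$$\mu(X_n=1\mid x_1,\dots,x_d)=\theta_n+w\,\xi(x_1,\dots,x_d).$$

**Statement 2.** *In this model, $|p_i(x)-\theta_i|\le2w$ for all $i$ and $x$, and the total influence is at most $\alpha$. Given $\theta$, each $p_i(x)$ is determined by at most two table entries.*

Heuristically, the update of $X_n$ reads a fresh table entry in about $wT$ sweeps. If the table is random, these readings contribute noise of order $\sqrt{wT}/T$, which is $1/\sqrt{T\log T}$. The proof must also account for the other variables, which read the table far more often and can pass information to $X_n$.

### 5.2 Bounding the Gain

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $\alpha\in(0,1)$ and $T\ge3$, and consider any method below for estimating $\mu(X_n=1)$, with samplers started from the zero state. On some model from Section 5.1, its mean absolute error is at least the stated bound.*

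- **(a)** *Algorithm 1 with a $K$-spread driver, followed by any function of the driver and the values of $X_n$:* $\ c\alpha/\sqrt{KT\log T}$.
- **(b)** *Algorithm 1 with any driver, followed by any function of the driver and the trajectory:* $\ c\alpha/(\sqrt T\log T)$.
- **(c)** *Any randomized algorithm that accesses $\mu$ through at most $nT$ adaptive evaluations of $p_i(x)$:* $\ c\alpha/(\sqrt T\log^{3/2}T)$.
- **(d)** *Any deterministic algorithm with the same access:* $\ c\alpha/\log T$.

Part (d) shows that the driver must be randomized. For the lagged driver, any $4L$ consecutive sweeps use independent uniform numbers (Appendix A.2). It is therefore $2$-spread when $L=\lceil\log^2T\rceil$, and the two theorems match.

**Corollary 1.** *For fixed $\alpha\in(0,1)$, $\omega\ge1$ and $K\ge2$,*
$$\inf_{U\ K\text{-spread}}\mathcal R_T(U)=\Theta\Big(\frac1{\sqrt{T\log T}}\Big).$$

## 6 Conclusion

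Under Dobrushin's condition, changing only the random numbers improves the worst-case error of Gibbs sampling by a factor of order $\sqrt{\log T}$. No spread driver does better, and no method with the same access to the model gains a power of $T$.

For drivers that are not spread, our bounds leave a gap of $\sqrt{\log T}$. We have treated binary variables and have not optimized the dependence on $\alpha$. The lower bounds concern the worst case and do not exclude faster rates on smaller classes of models.

## A Proofs

We first state four auxiliary lemmas, then derive the results in the body, and finally prove the lemmas. Throughout, $\kappa=1/(1-\alpha)$, and arithmetic on driver numbers is modulo $1$.

### A.1 Statements of Lemmas

The first lemma lets us restart the sampler, even from a state that is correlated with future numbers.

**Lemma 2.** *Suppose the total influence is at most $\alpha<1$. Run $t$ sweeps from every initial state, using the same independent uniform numbers. The probability that the runs do not all agree at variable $i$ is at most $\alpha^t$.*

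The second describes random arithmetic progressions.

**Lemma 3.** *Let $y,z$ be independent and uniform on $[0,1)^m$, and let $N\ge1$. For every integer vector $k\ne0$ and every $R\in L^2$ with mean zero,*
$$\mathbf E\Big|\sum_{\ell=0}^{N-1}\exp\big(2\pi\mathrm i\,k\cdot(y+\ell z)\big)\Big|\le1+\log N,\qquad \mathbf E\Big|\sum_{\ell=0}^{N-1}R(y+\ell z)\Big|\le\sqrt N\,\|R\|_2.$$

The third needs some notation in the setting of Lemma 1. We denote the $ns$ updates by $e,g,h$ and order them by time. Set $A_{g,h}=a_{ij}$ if $g$ updates variable $i$ and $h$ is the latest earlier update of a variable $j\ne i$. Otherwise set $A_{g,h}=0$. The row sums of $A$ are at most $\alpha$, so those of $D=\sum_{\ell\ge0}A^\ell$ are at most $\kappa$. Also,
$$D_{e,e}=1,\qquad D_{g,e}=\sum_hA_{g,h}D_{h,e}\quad(g>e). \tag{2}$$

Let $O$ be the set of updates in sweep $s$ of the variables on which $f$ depends. A *path to $e$* is a sequence $\gamma=(g_0,\dots,g_\ell)$ with $g_0\in O$, $g_\ell=e$, and positive weight $a(\gamma)=\prod_{j<\ell}A_{g_j,g_{j+1}}$. Its length is $|\gamma|=\ell$. Summing over paths to $e$, define
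$$I_e=\sum_\gamma a(\gamma)=\sum_{g\in O}D_{g,e},\qquad J_e=\sum_\gamma(1+|\gamma|)\,a(\gamma).$$

Let $F_e^b(u)$ be the output when update $e$ is forced to write $b$, and put $G_e=F_e^1-F_e^0$. These functions do not depend on $u_e$. Define a measure on the frequencies of later updates by
$$\nu_e(k_{>e})=\int\Big|\int G_e(u)\exp(-2\pi\mathrm i\,k_{>e}\cdot u_{>e})\,du_{>e}\Big|^2du_{<e}.$$

**Lemma 4.** *The total mass of $\nu_e$ is at most $I_e$. For every $\sigma>0$ with $\sigma\ge I_e$,*
$$\sum_{k_{>e}}\nu_e(k_{>e})\exp\Big(-\frac1{\sigma^2}\sum_{g>e}k_g^2D_{g,e}^2\Big)\le2\sigma J_e.$$

The last lemma concerns the lookup table example.

**Lemma 5.** *Let $\theta$ be uniform on $[1/3,2/3]^n$. Suppose an estimator is given $\theta$ and independent randomness $U$, and adaptively reads at most $M(\theta,U)$ entries of $\xi$, whatever the table. If $\mathbf EM\le q$ with $1\le q\le2nT$, then for some $(\theta,\xi)$ its mean absolute error for $\mu(X_n=1)$ is at least $w/(128\sqrt q)$.*

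### A.2 Proofs of Upper Bound Results

**Proof of Theorem 1.** Any $4L$ consecutive sweeps use independent uniform numbers. This holds initially. Advancing by one sweep replaces $U_{i,t-4L}$ with $2U_{i,t-2L}-U_{i,t-4L}$, which preserves the uniform law.

Divide the sweeps into blocks of length $L$, numbered from $0$. We discard block $0$ and any incomplete final block, at a cost of at most $2L/T$.

For a remaining block $j$, let $Y_j\in[0,1)^{2nL}$ contain the numbers of blocks $j-1$ and $j$. For $L<s\le2L$, let $F_s(y)$ be the value of $f$ after $s$ sweeps from the zero state using the numbers $y$. By Lemma 2, the actual value of $f$ at sweep $(j-1)L+s$ differs from $F_s(Y_j)$ with probability at most $\omega\alpha^L$. Comparing with a start drawn from $\mu$ also gives $|\int F_s-\mu(f)|\le\omega\alpha^L$. Hence
$$\mathbf E|\bar f_T-\mu(f)|\le\frac{2L}T+2\omega\alpha^L+\frac1T\,\mathbf E\Big|\sum_jH(Y_j)\Big|,\qquad H=\sum_{s=L+1}^{2L}\Big(F_s-\int F_s\Big). \tag{3}$$

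Let $Q_s$ be the distribution from Lemma 1 for $F_s$, with frequencies extended by zeros after sweep $s$. Set
$$\mathcal K_s=\{k\ne0:Q_s(k)\ge T^{-1/2}\}.$$
Then $|\mathcal K_s|\le\sqrt T$, so Cauchy–Schwarz and Parseval give $\sum_{k\in\mathcal K_s}|\hat F_s(k)|\le T^{1/4}$.

Write $H=P+R$, where $P$ is the sum over $s$ of the Fourier terms of $F_s$ in $\mathcal K_s$. The absolute values of the coefficients of $P$ sum to at most $LT^{1/4}$. Since $\hat F_s(k)=0$ when $s<t(k)$, Cauchy–Schwarz gives, for $k\ne0$,
$$|\hat R(k)|^2\le\frac{\pi^2}6\sum_{s\ge t(k)}(1+s-t(k))^2|\hat F_s(k)|^2\,\mathbf 1\{k\notin\mathcal K_s\}.$$
For nonzero $k\notin\mathcal K_s$ we have $\log(1/Q_s(k))>\frac12\log T$. Lemma 1 therefore yields
$$\|R\|_2^2\le\frac{\pi^2}6\cdot L\cdot\frac{96\,\omega^2\kappa^5}{\log T}\le\frac{160\,L\,\omega^2\kappa^5}{\log T}.$$

By (1), $Y_{j+2\ell}=Y_j+\ell(Y_{j+2}-Y_j)$ for $j=1,2$. The starting point and the step are independent and uniform. Apply Lemma 3 separately to the odd and even blocks, whose numbers satisfy $N_1+N_2\le T/L$. This gives
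$$\mathbf E\Big|\sum_jH(Y_j)\Big|\le2LT^{1/4}(1+\log T)+\sqrt{2T/L}\,\|R\|_2\le4LT^{1/4}\log T+18\,\omega\kappa^{5/2}\sqrt{\frac T{\log T}}.$$
Substituting into (3) proves the theorem. ∎

**Proof of Lemma 1.** Let $P_e$ be the threshold used at update $e$. It depends only on $u_{<e}$, and
$$F=F_e^0+\mathbf 1\{u_e<P_e\}\,G_e.$$
The indicator of an interval has $m$-th Fourier coefficient at most $1/(\pi|m|)$ in modulus. Parseval's identity in $u_{<e}$ thus gives
$$\sum_{k_{<e}}|\hat F(k_{<e},m,k_{>e})|^2\le\frac{\nu_e(k_{>e})}{\pi^2m^2}\qquad(m\ne0). \tag{4}$$

*Predicting the support.* Define
$$\rho_e(k_{>e})=\min\Big\{1,\ \Big(I_e^2+\sum_{g>e}k_g^2D_{g,e}^2\Big)^{1/2}\Big\}.$$
If $\rho_e\le\sigma<1$, then $I_e\le\sigma$, and the exponential in Lemma 4 is at least $1/3$. Hence $\nu_e\{\rho_e\le\sigma\}\le6\sigma J_e$ for $0<\sigma<1$, and
$$\int\log\frac1{\rho_e}\,d\nu_e=\int_0^1\nu_e\{\rho_e\le\sigma\}\,\frac{d\sigma}\sigma\le6J_e. \tag{5}$$

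*Constructing $Q$.* Draw the entries of $k$ from last to first. Given $k_{>e}$, let $k_e=m$ with probability $\rho_e^2/(8m^2)$ for each $m\ne0$. The remaining probability, assigned to $k_e=0$, is at least $1-\rho_e^2/2\ge\exp(-\rho_e^2)$. Therefore
$$\log\frac1{Q(k)}\le\sum_e\rho_e^2+\sum_{e:\,k_e\ne0}\Big(\log(8k_e^2)+2\log\frac1{\rho_e}\Big).$$
We have $\rho_e^2\le I_e+\sum_{g>e}\min\{1,k_g^2D_{g,e}^2\}$ and $\sum_eI_e\le\omega\kappa$. Exchanging the order of summation shows that, for $k\ne0$,
$$\log\frac1{Q(k)}\le\sum_{e:\,k_e\ne0}c_e(k), \tag{6}$$
where
$$c_e(k)=\omega\kappa+\log(8k_e^2)+\sum_{h<e}\min\{1,k_e^2D_{e,h}^2\}+2\log\frac1{\rho_e}.$$

*Summing the costs.* The cost $c_e$ does not depend on $k_{<e}$, so we can apply (4). We use the elementary bounds
$$\sum_{m\ne0}\frac1{\pi^2m^2}=\frac13,\qquad\sum_{m\ne0}\frac{\log(8m^2)}{\pi^2m^2}\le2,\qquad\sum_{m\ne0}\frac{\min\{1,m^2x^2\}}{\pi^2m^2}\le x\quad(x\ge0).$$
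The last follows by splitting the sum at $|m|=1/x$. Together with (5) and the mass bound in Lemma 4, they give
$$\sum_{k:\,k_e\ne0}|\hat F(k)|^2c_e(k)\le I_e\Big(\frac{\omega\kappa}3+2+\kappa\Big)+4J_e\le8\omega\kappa J_e. \tag{7}$$

Let $t_e$ be the sweep containing $e$. If $k_e\ne0$, then $s-t(k)\le s-t_e$. Each step of a path goes back by at most one sweep, so every path to $e$ has length at least $s-t_e$. The paths of length $\ell$, to all endpoints together, have total weight at most $\omega\alpha^\ell$. By (6) and (7), the sum in the lemma is at most
$$8\omega\kappa\sum_e(1+s-t_e)^2J_e\le8\omega^2\kappa\sum_{\ell\ge0}(1+\ell)^3\alpha^\ell\le48\,\omega^2\kappa^5.\qquad∎$$

### A.3 Proofs of Lower Bound Results

**Proof of Statement 1.** This is the Welch bound. Let $S_{i,t}=2X_i^{(t)}-1$ and $C=SS^\top/T$. The matrix $C$ has rank at most $T$ and unit diagonal, so $\sum_{i,j}C_{ij}^2\ge n^2/T$. The average of $C_{ij}^2$ over $i\ne j$ is thus at least $1/T-1/n\ge1/(2T)$. Some fixed pair has $\mathbf EC_{ij}^2\ge1/(2T)$, and the error for $f=\mathbf 1\{x_i=x_j\}$ is $C_{ij}/2$. ∎

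**Proof of Statement 2.** The claims about $p_n$ are immediate. For $i\le d$, the log-odds of $p_i(x)$ differ from those of $\theta_i$ by the log-ratio of two conditional probabilities of $x_n$. Each uses one table entry. Both are at least $1/4$ and they differ by at most $2w$, so the log-ratio is at most $8w$ in absolute value. The logistic function is $\frac14$-Lipschitz, giving $|p_i(x)-\theta_i|\le2w$. Hence $a_{ij}\le4w$, and the total influence is at most $4wn\le\alpha$. ∎

**Proof of Theorem 2.** We will use
$$w\ge\frac{\alpha}{768\log T},\qquad 2nT\,(2/3)^d\le2^{-10}. \tag{8}$$
The first follows from $n\le32\log T$. The second follows from $T\le\exp(d/30)$ and $d\ge33$.

*Part (d).* Set every $\theta_i=1/2$ and run the algorithm with $\xi\equiv1$. Its evaluations involve at most $2nT$ entries, which by (8) is at most half the table. Changing all other entries to $-1$ preserves its output and lowers the marginal by at least $w$. On one of the two models its error is at least $w/2$.

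*Part (c).* Apply Lemma 5 with $q=2nT$.

*Part (b).* Draw $\theta$ uniformly and independently of the driver. Call update $(i,t)$ *live* if $|U_{i,t}-\theta_i|\le2w$. By Statement 2, an update that is not live writes $\mathbf 1\{U_{i,t}<\theta_i\}$, regardless of the state and the table.

Given $U$, each update is live with probability at most $12w$, and these events are independent for distinct variables. The trajectory can be computed by reading two entries per live update. The expected number of readings is at most $24wnT\le T$, so Lemma 5 applies with $q=T$.

*Part (a).* Number the updates $1,\dots,nT$. A *chain* is a sequence of live updates $\tau_0<\dots<\tau_r$ with consecutive gaps less than $n$, where $r=0$ is allowed. Call an update *needed* if it begins a chain that ends at an update of variable $n$.

An update reads only initial values and values written by the previous $n-1$ updates. So every live update read by a needed update is itself needed. All values of $X_n$ can therefore be computed by reading two table entries per needed update. The number of needed updates depends only on $(\theta,U)$.

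For each needed update, choose a chain as in the definition. Cut it at the first position $r$ whose variable either equals $n$ or has already occurred in the chain. We count three cases, using $12wn\le1/2$.

1. *The variables are distinct and the last is $n$.* There are at most $Tn^r$ candidate sequences for each $r$. The expected number of such chains is at most
$$\sum_{r\ge0}Tn^r(12w)^{r+1}\le24wT\le\frac T{\log T}.$$

2. *The variable of $\tau_r$ repeats that of $\tau_j$, and $r\le\log T$.* These two updates are $s$ sweeps apart for some $1\le s\le r$. Both are live, so their numbers differ by at most $4w\le1/\log T$. For fixed $r,j,s$, the spread condition bounds the expected number of candidates for this pair by $nKT/\log T$. There are at most $n^{r-1}$ choices for the other updates. Given $U$, the updates $\tau_0,\dots,\tau_{r-1}$ are all live with probability at most $(12w)^r$, since their variables are distinct. The expected count is at most
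$$\frac{KT}{\log T}\sum_{r\ge1}r^2(12wn)^r\le\frac{6KT}{\log T}.$$

3. *The first repetition occurs at $r>\log T$.* The first $m=\lfloor\log T\rfloor+1$ updates have distinct variables. The expected number of such initial segments is at most
$$nT\cdot n^{m-1}(12w)^m\le T2^{-m}\le\frac T{\log T}.$$

The expected number of needed updates is thus at most $8KT/\log T$. Apply Lemma 5 with $q=\min\{16KT/\log T,\ 2nT\}$.

In each part, the first inequality of (8) gives the stated bound. ∎

### A.4 Proofs of Lemmas

**Proof of Lemma 2.** Mark all initial values as unknown. At an update of variable $i$, consider all states consistent with the currently known values. Their thresholds lie in an interval of length at most $\sum_ja_{ij}\mathbf 1\{j\text{ is unknown}\}$, and this interval depends only on earlier numbers. Mark the new value as unknown if the update's number falls in the interval. Otherwise all runs write the same value, which we mark as known.

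We claim that a value written in sweep $t$ is unknown with probability at most $\alpha^t$, counting initial values as sweep $0$. An update in sweep $t$ reads values from sweeps $t-1$ and $t$. By induction over the updates, each is unknown with probability at most $\alpha^{t-1}$. The new value is therefore unknown with probability at most $\alpha\cdot\alpha^{t-1}$. ∎

**Proof of Lemma 3.** The variable $k\cdot z$ is uniform modulo $1$. If its distance to the nearest integer is $x$, the geometric sum has modulus at most $\min\{N,1/(2x)\}$. Its expectation is at most
$$2\int_0^{1/2}\min\{N,1/(2x)\}\,dx=1+\log N.$$
For the second claim, the points $y+\ell z$ are uniform and pairwise independent. The sum thus has second moment $N\|R\|_2^2$. ∎

**Proof of Lemma 4.** For an array $u$, say that update $g$ *disagrees under $u$* if the two runs defining $F_e^0$ and $F_e^1$ write different values there. Update $e$ disagrees, and no earlier update does. An update $g>e$ disagrees exactly when $u_g$ lies in the interval $V_g(u)$ between the two thresholds. This interval depends only on $u_{<g}$, and
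$$|V_g(u)|\le\sum_hA_{g,h}\,\mathbf 1\{h\text{ disagrees under }u\}. \tag{9}$$

*The first pair of runs.* Starting from the smaller threshold, lay half-open arcs $W_{g,h}$ of length exactly $A_{g,h}$ end to end on the circle. Place the arcs for disagreeing $h$ first. By (9), these arcs cover $V_g(u)$. All the arcs depend only on $u_{<g}$.

Call a path $(g_0,\dots,g_\ell)$ to $e$ *open* if $u_{g_j}\in W_{g_j,g_{j+1}}$ for all $j<\ell$. If $G_e(u)\ne0$, then some update in $O$ disagrees. Tracing that disagreement backward produces an open path.

Let $U$ have independent uniform entries. Each arc has a fixed length and is determined by the past, so $\mathbf P(\gamma\text{ is open})=a(\gamma)$. Since $|G_e|\le1$, Parseval's identity bounds the mass of $\nu_e$ by
$$\mathbf EG_e^2\le\sum_\gamma a(\gamma)=I_e.$$

*The second pair of runs.* For $g>e$, let $Z_g$ be independent centered Gaussians with variance $D_{g,e}^2/(2\pi^2\sigma^2)$, independent of $U$. Set $U'_g=U_g+Z_g$ for $g>e$, and $U'_g=U_g$ otherwise. We have $\mathbf E\exp(2\pi\mathrm i\,mZ_g)=\exp(-m^2D_{g,e}^2/\sigma^2)$. By Parseval's identity, the sum in the lemma equals $\mathbf E[G_e(U)G_e(U')]$, and
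$$\mathbf E[G_e(U)G_e(U')]\le\sum_\gamma a(\gamma)\,\mathbf P_\gamma\big(G_e(U')\ne0\big). \tag{10}$$
Here $\mathbf P_\gamma$ denotes conditioning on $\gamma$ being open under $U$.

Fix $\gamma$, and let $\Gamma=\{g_0,\dots,g_{\ell-1}\}$. Under $\mathbf P_\gamma$, the density of $U$ is
$$\prod_{j<\ell}\frac{\mathbf 1\{u_{g_j}\in W_{g_j,g_{j+1}}\}}{A_{g_j,g_{j+1}}}.$$
Each factor is a conditional density given the earlier numbers. So, given the past, $U_g$ is uniform on its arc if $g\in\Gamma$, and uniform on the circle otherwise. The noise $Z$ remains independent of $U$.

Let $\phi_g$ be the conditional density of $U'_g$ given all randomness before $g$. Then $\phi_g=1$ for $g\notin\Gamma$. For $g\in\Gamma$ we have $D_{g,e}>0$, and $\phi_g$ is at most the maximum density of $Z_g$ modulo $1$. Thus
$$\phi_g\le\sum_{m\in\mathbb Z}\exp(-m^2D_{g,e}^2/\sigma^2)\le1+\frac{\sqrt\pi\,\sigma}{D_{g,e}}. \tag{11}$$

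*The disagreement recursion.* Give each update an additional independent uniform $B_g\in[0,1]$, and include earlier $B$'s in the past. Call $g>e$ *exceptional* if $B_g\phi_g(U'_g)>1$. For an interval $V$ determined by the past,
$$\mathbf P_\gamma(U'_g\in V,\ g\text{ not exceptional}\mid\text{past})=\int_V\min\{\phi_g,1\}\le|V|,$$
$$\mathbf P_\gamma(U'_g\in V,\ g\text{ exceptional}\mid\text{past})=\int_V(\phi_g-1)_+.$$

Let $\tau$ be the first exceptional update that disagrees under $U'$, with $\tau=\infty$ if there is none. Put
$$q_g=\mathbf P_\gamma(g\text{ disagrees under }U',\ g<\tau).$$
The event $\{\tau\ge g\}$ and the interval $V_g(U')$ are determined by the past. By (9), for $g>e$,
$$q_g\le\mathbf E_\gamma\big[\mathbf 1\{\tau\ge g\}\,|V_g(U')|\big]\le\sum_hA_{g,h}\,q_h.$$
Since $q_e=1$ and $q_h=0$ for $h<e$, induction with (2) shows that all three expressions are at most $D_{g,e}$.

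For $g\in\Gamma$, (11) now gives
$$\mathbf P_\gamma(\tau=g)\le\frac{\sqrt\pi\,\sigma}{D_{g,e}}\,\mathbf E_\gamma\big[\mathbf 1\{\tau\ge g\}\,|V_g(U')|\big]\le\sqrt\pi\,\sigma.$$
For $g\notin\Gamma$ this probability is zero. Consequently,
$$\mathbf P_\gamma\big(G_e(U')\ne0\big)\le\sum_{g\in O}q_g+\mathbf P_\gamma(\tau<\infty)\le I_e+\sqrt\pi\,\sigma|\gamma|\le2\sigma(1+|\gamma|).$$
Substituting into (10) proves the lemma. ∎

**Proof of Lemma 5.** Put $\varepsilon=1/(4\sqrt q)$. Draw a uniform sign $\zeta$, and then draw the table entries independently with mean $\zeta\varepsilon$. Make these choices independently of $(\theta,U)$.

With probability at least $1/2$ we have $M\le2q$. Fix such a pair $(\theta,U)$. Given $\zeta$, each previously unread entry is an independent sign. By the chain rule, the relative entropy between the estimator's transcripts under $\zeta=1$ and $\zeta=-1$ is at most
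$$2q\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{16}3q\varepsilon^2=\frac13.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The estimate $\hat m$ therefore satisfies $\zeta(\hat m-\theta_n)\le0$ with conditional probability at least $1/4$, and with overall probability at least $1/8$.

Let $\lambda$ be the law of the first $d$ variables. Then
$$\mu(X_n=1)-\theta_n=w\sum_x\lambda(x)\xi(x).$$
Given $(\theta,\zeta)$, the sum has mean $\zeta\varepsilon$ and variance at most $\max_x\lambda(x)\le(2/3)^d$. By Chebyshev's inequality and (8),
$$\mathbf P\Big(\zeta\big(\mu(X_n=1)-\theta_n\big)<\frac{w\varepsilon}2\Big)\le64q\,(2/3)^d\le\frac1{16}.$$
So with probability at least $1/16$, the error is at least $w\varepsilon/2$. Its expectation is at least $w/(128\sqrt q)$, and some fixed $(\theta,\xi)$ attains at least this average. ∎
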